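# Optimal rates for hidden monotone games with saturating representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hidden monotone game, the players reach a monotone latent game through nonlinear representation maps. The rates of Sakos, Vlatakis-Gkaragkounis, Mertikopoulos and Piliouras require uniformly conditioned Jacobians, which excludes every bounded latent set and hence sigmoid and softmax outputs. We remove this requirement and determine the cost of doing so. If the Jacobians vanish at the boundary to order $p\ge1$, an uncoupled method returns a control configuration with gap at most $\varepsilon$, with probability $1-\alpha$, after $O(\varepsilon^{-(p+1)}\log(1/\alpha))$ stochastic gradient queries. A matching lower bound holds for every $p$, even under strong monotonicity. Sigmoid, softmax and uniformly conditioned maps all have order $p=1$. For them we obtain an expected gap of $O(\sqrt{\log t/t})$ at a point that the method computes. The earlier rate was $O(\log t/\sqrt t)$, at a point defined by inverting the representation.

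## 1. Introduction

In adversarial training and multi-agent reinforcement learning, agents rarely choose strategies directly. They choose the parameters of a model, and the model outputs a strategy. The game over strategies is often monotone, while the game over parameters is not even convex.

Sakos et al. [18] exploited this hidden structure through *preconditioned hidden gradient descent* (PHGD). They proved an expected gap of $O(\log t/\sqrt t)$ in hidden monotone games, and a mean squared error of $O(1/t)$ under strong monotonicity. The first bound concerns a preimage of the latent time average, which the algorithm does not produce. Both bounds assume that the singular values of the representation's Jacobian stay away from zero.

D'Orazio et al. [4] showed that this assumption makes the latent set unbounded. A model that outputs probabilities must therefore violate it. Such a model *saturates*: near the boundary, the gradient signal fades while the noise need not. This is a common situation, since any equilibrium that leaves an action unused lies on the boundary.

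> *How many stochastic gradients does it take to solve a hidden monotone game whose representation saturates?*

Earlier work does not settle this. The results of [19, 12] concern continuous time. The surrogate method of [4] assumes strong monotonicity, a relatively interior solution and a descent condition on an inner solver, and its stochastic guarantee is for an unconstrained latent space. The hidden convexity framework of [6, 10] assumes a Lipschitz inverse. The neural min-max analysis of [16] keeps the iterates in a region where the Jacobian is well conditioned.

**Our results & techniques.** We measure saturation by an exponent $p\ge1$ that compares the Jacobian with the Hessian of a barrier. Theorem 1 bounds the number of queries by a multiple of
$$\big(\varepsilon^{-1}+\sigma^2\varepsilon^{-(p+1)}\big)\log(1/\alpha),$$
where $\sigma^2$ is the noise variance. Theorem 2 shows that the stochastic term is optimal. Thus softmax outputs leave the usual exponent $2$ intact, whereas arctangent outputs raise it to $3$. Theorem 3 gives the optimal mean squared error $T^{-1/(p+1)}$ in the strongly monotone case.

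Several ingredients are borrowed.

- Central paths for monotone operators are treated in [15]. Our inner solver is stochastic extragradient [9] with clipping [8].
- Controlling boundary noise in a barrier's local norm is an idea from bandit learning [1], as is using a barrier to absorb estimation errors [11]. Fiegel et al. [7] use a related local-norm analysis of a barrier-regularized operator in matrix games.
- The interpretation of PHGD as a Gauss–Newton step is from [4].

For $p>1$, a barrier alone leaves a variance bound that leads to $\varepsilon^{-2p}$ queries. The optimal exponent comes from a two-point estimator, which reads the saturated directions at a second point lying at depth of order $\sqrt\varepsilon$. Its Euclidean bias is $O(\sqrt\varepsilon)$, but its bias in the barrier's dual norm is $O(\varepsilon)$. We show that only the latter matters.

## 2. Problem setup and preliminaries

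Player $i\in\{1,\dots,N\}$ has control variables $\theta_i\in\mathbb R^{m_i}$ and a known representation map $\chi_i$ into a closed convex latent set $\mathcal X_i\subseteq\mathbb R^{d_i}$. Its Jacobian $J_i$ has full row rank and is $\beta$-Lipschitz in operator norm. The losses are $\ell_i=f_i\circ\chi$, where $\chi=(\chi_i)_i$. The latent field $g=(\nabla_{x_i}f_i)_i$ is *monotone*:
$$\langle g(x)-g(y),x-y\rangle\ge0.$$
It is *$\mu$-strongly monotone* if the right side can be replaced by $\mu\|x-y\|^2$.

Fix a starting configuration $\theta^0$ and let $x^0=\chi(\theta^0)$. We work on a compact convex *test domain* $\mathcal C=\prod_i\mathcal C_i\subseteq\mathcal X=\prod_i\mathcal X_i$ that contains the ball of radius $r>0$ about $x^0$. **If $\mathcal X$ is bounded, we take $\mathcal C=\mathcal X$.** After rescaling, $\operatorname{diam}\mathcal C\le1$. Let $L\ge1$ bound both the norm and the Lipschitz constant of $g$ on $\mathcal C$.

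**Assumption 1.** A *query* at $\theta$ gives each player a vector $V_i$. Conditionally on the past,
$$\mathbb EV_i=\nabla_{\theta_i}\ell_i(\theta)=J_i^\top g_i(\chi(\theta)),\qquad \mathbb E\|V_i-\mathbb EV_i\|^2\le\sigma^2.$$

The noise model of [18] satisfies this assumption. With $J_i^+$ the pseudoinverse, the *hidden gradient* $U_i=(J_i^+)^\top V_i$ is an unbiased estimate of $g_i(\chi(\theta))$. Note that $(J_i^+)^\top J_i^+=(J_iJ_i^\top)^{-1}$.

**Barriers.** Let $h_i$ be a $\nu_i$-self-concordant barrier for $\mathcal C_i$, with Hessian $H_i$. Every convex body has one [15], and the logarithmic barrier serves for polytopes. Put $\nu=\sum_i\nu_i$, $h^\circ=\sum_ih_i$ and $H=\nabla^2h^\circ$, and write
$$\|w\|_x=\|H(x)^{1/2}w\|,\qquad \|w\|_{x,*}=\|H(x)^{-1/2}w\|.$$
We use the same notation for single blocks. The following facts hold for $h^\circ$ and for each $h_i$ [14, Theorems 4.1.5–4.1.7 and 4.2.4]. Here $x\in\operatorname{int}\mathcal C$.

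- **(B1)** If $\|y-x\|_x<1$, then $y\in\operatorname{int}\mathcal C$. If $\|y-x\|_x\le\frac12$, then $\frac14H(x)\preceq H(y)\preceq4H(x)$.
- **(B2)** For $y\in\operatorname{int}\mathcal C$, $\langle\nabla h^\circ(y)-\nabla h^\circ(x),y-x\rangle\ge\|y-x\|_x^2/(1+\|y-x\|_x)$.
- **(B3)** For $u\in\mathcal C$, $\langle\nabla h^\circ(x),u-x\rangle\le\nu$.

By (B1) and the diameter bound, $H\succeq I$. Define
$$h=h^\circ-\langle\nabla h^\circ(x^0),\cdot\rangle,\qquad K=2+2\nu+\nu/r.$$
Then $\nabla h(x^0)=0$, and (B1) and (B2) also hold for $h$.

**Assumption 2 (saturation of order $p$).** There are $p\ge1$ and $s>0$ such that
$$J_i(\theta_i)J_i(\theta_i)^\top\succeq s^2H_i(\chi_i(\theta_i))^{-p}\qquad\text{whenever }\chi_i(\theta_i)\in\operatorname{int}\mathcal C_i.$$

**Example 2.1.** The uniform condition $JJ^\top\succeq\sigma_{\min}^2I$ of [18] implies Assumption 2 on every test domain, with $p=1$ and $s=\sigma_{\min}$.

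**Example 2.2.** The logarithmic barrier on $[0,1]$ has $H(x)\ge1/(2x^2(1-x)^2)$. A coordinatewise activation with $\chi'\ge c\,(\chi(1-\chi))^p$ therefore has order $p$. After rescaling the range, this gives $p=1$ for the sigmoid and $\tanh$, $p=3/2$ for $\theta/\sqrt{1+\theta^2}$, and $p=2$ for $\arctan$.

**Example 2.3.** Softmax on $d+1$ actions is determined by $\theta_k=\log(x_k/x_{d+1})$, where $x_{d+1}=1-\sum_{k\le d}x_k$. With $w_{d+1}=-\sum_{k\le d}w_k$ and the logarithmic barrier,
$$\|J^{-1}w\|^2=\sum_{k\le d}\Big(\frac{w_k}{x_k}-\frac{w_{d+1}}{x_{d+1}}\Big)^2\le(d+1)\|w\|_x^2.$$
So softmax has order $1$. By the chain rule, each of these output layers keeps its order when placed on top of a uniformly conditioned smooth map.

## 3. Hidden gradients under saturation

### 3.1. Why preconditioning alone is not enough

PHGD can fail under saturation. Take one player, the sigmoid map, $f(x)=x$, and $V=\chi'(\theta)+\omega$ with independent uniform signs $\omega$. Start at $\theta_1=1$, so that PHGD reads
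$$\theta_{t+1}=\theta_t-t^{-1/2}V_t/\chi'(\theta_t)^2.$$
We have $\chi'(\theta)\le\min\{1/4,e^{-|\theta|}\}$. If $|\theta_t|\ge t$, the step has size at least $\frac34|\theta_t|^{-1/2}e^{2|\theta_t|}\ge3|\theta_t|$. By induction, $|\theta_{t+1}|\ge t+1$ and $\theta_{t+1}$ has the sign of $-\omega_t$. The latent average thus tends to $1/2$ almost surely, although the solution is $0$.

A barrier supplies the missing restoring force, in the following sense.

**Lemma 1.** For $x\in\operatorname{int}\mathcal C$ and $u\in\mathcal C$,
$$\langle\nabla h(x),u-x\rangle\le K-\|u-x\|_x.\tag{1}$$
Consequently $\|\nabla h(x)\|_{x,*}\le K$, and $\|w\|_x\le K$ whenever $x\pm w\in\mathcal C$.

### 3.2. Barrier hidden gradient descent

Fix $\varepsilon\in(0,1]$ and $\alpha\in(0,\frac12]$. Set
$$\lambda_j=\frac{\varepsilon}{2K}\Big(1+\frac1{17K}\Big)^j,\qquad \zeta_j=\frac{\lambda_j}{2^{15}N},\qquad j_0=\min\{j:\lambda_j\ge5L\},$$
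$$\delta=\sqrt{\frac{\zeta_0}{26L}},\qquad \Lambda=\frac4r\Big(\frac K\delta+\frac L{\lambda_0}\Big),\qquad v=8\Big(\frac{2K}r\Big)^p\frac\sigma s\,\delta^{1-p},$$
$$\tau=\min\Big\{\frac12,\ \frac{\Lambda\delta^2}{\sqrt N},\ \frac{s^2}{4\beta(2\Lambda)^{2p-1}}\Big\}.$$
Thus $\delta=\Theta(\sqrt\varepsilon)$ and $\Lambda=\Theta(1/\varepsilon)$.

The method, *barrier hidden gradient descent* (BHGD), runs epochs $j=j_0,j_0-1,\dots,0$ with parameters
$$b_j=3L+2\lambda_j+\frac{v^2}{\zeta_j},\qquad \kappa_j=\log\frac{12\cdot2^j}{\alpha},\qquad n_j=\Big\lceil\frac{2b_j\kappa_j}{\zeta_j}\Big\rceil,\qquad \gamma_j=\frac1{4b_j\kappa_j}.$$
We drop the index $j$ within an epoch. Each epoch has a center $c$, initially $x^0$, together with a region and an operator,
$$W=\prod_iW_i,\qquad W_i=\{x_i:\|x_i-c_i\|_{c_i}\le\tfrac12\},\qquad F=g+\lambda\nabla h.$$

**Moving.** The players keep a latent *target* $x\in W$, initially $x^0$, and two configurations, both initially $\theta^0$. The *main* configuration $\theta$ follows $x$. The *probe* $\theta'$ follows
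$$z(x)=(1-\delta)x+\delta x^0.$$
To change target, player $i$ divides the segment between the old and new targets into the fewest equal pieces of $\|\cdot\|_{c_i}$-length at most $\tau/(2K)$. For each successive endpoint $y_i$, the player takes the *preconditioned steps*
$$\theta_i\leftarrow\theta_i+J_i(\theta_i)^+\big(y_i-\chi_i(\theta_i)\big),\qquad \theta_i'\leftarrow\theta_i'+J_i(\theta_i')^+\big(z_i(y_i)-\chi_i(\theta_i')\big).\tag{2}$$
These steps use the same linear algebra as PHGD and make no queries.

**Estimating.** At target $x$, the players query $\theta$ and $\theta'$, obtaining hidden gradients $U_i$ and $U_i'$. Let $Q_i$ be the orthogonal projector onto the eigenspaces of $H_i(\chi_i(\theta_i))$ with eigenvalues at most $\delta^{-2}$. Set
$$Z_i=Q_iU_i+(I-Q_i)U_i',\qquad \widehat F_i(x)=\min\Big\{1,\frac b{\|Z_i\|_{c_i,*}}\Big\}Z_i+\lambda\nabla_ih(x).\tag{3}$$

**Updating.** Start from $w_1=c$. For $k=1,\dots,n$, let
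$$x_k=\Pi_W\big(w_k-\gamma H(c)^{-1}\widehat F(w_k)\big),\qquad w_{k+1}=\Pi_W\big(w_k-\gamma H(c)^{-1}\widehat F(x_k)\big),\tag{4}$$
moving the target to each point before estimating $F$ there. The projection $\Pi_W$ is in the norm $\|\cdot\|_c$, so it is a radial rescaling in each block.

Let $\bar x=\frac1n\sum_kx_k$. Player $i$ takes $\bar x_i$ as the next center if $\|H_i(\bar x_i)\|\le\Lambda^2/4$, and keeps $c_i$ otherwise. The epoch ends by moving the target to the next center. After epoch $0$, the method returns the main configuration $\hat\theta$.

Beyond the common schedule, each player uses only their own map, barrier and gradients. The next lemma shows that the errors in (2) do not accumulate.

**Lemma 2 (Tracking).** On every sample path, after each step (2),
$$\|\chi_i(\theta_i)-y_i\|\le\tau/\Lambda,\qquad \|\chi_i(\theta_i')-z_i(y_i)\|\le\tau/\Lambda.$$
Both $\chi_i(\theta_i)$ and $\chi_i(\theta'_i)$ lie in $\operatorname{int}\mathcal C_i$, and
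$$H_i(\chi_i(\theta_i))\preceq16H_i(c_i)\preceq4\Lambda^2I,\qquad \|H_i(\chi_i(\theta_i'))\|\le\Big(\frac{2K}{\delta r}\Big)^2\le4\Lambda^2.$$

Lemmas 1 and 2 are proved in Appendix A.

## 4. Convergence analysis and results

### 4.1. Merit functions

As in [18], we use
$$\operatorname{Gap}(\theta)=\sup_{u\in\mathcal C}\langle g(u),\chi(\theta)-u\rangle,\qquad \operatorname{Err}(\theta)=\tfrac12\|\chi(\theta)-x^*\|^2.$$
The second is for strongly monotone games, where $x^*\in\mathcal C$ is the unique point with $\langle g(x^*),u-x^*\rangle\ge0$ for all $u\in\mathcal C$.

For bounded $\mathcal X$, the gap ranges over the whole latent set, boundary included. For unbounded $\mathcal X$, a restriction is needed, both here and in Theorem 1 of [18]. For example, the unrestricted gap of $g(x_1,x_2)=(x_2,-x_1)$ on $\mathbb R^2$ is infinite away from the origin.

### 4.2. Convergence results

**Theorem 1 (BHGD in hidden monotone games).** Suppose that Assumptions 1 and 2 hold. Then BHGD makes
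$$T\le C\Big(\frac1\varepsilon+\frac{\sigma^2}{s^2\,\varepsilon^{p+1}}\Big)\log\frac1\alpha\tag{5}$$
queries, where $C$ depends only on $N,\nu,r,L,p$. With probability at least $1-\alpha$,
$$\operatorname{Gap}(\hat\theta)\le\varepsilon$$
and each player takes $O(T+\varepsilon^{-(5p-1)/2})$ preconditioned steps. The last constant also depends on $\beta,s,\sigma$.

For $p=1$, queries and preconditioned steps both number $O(\varepsilon^{-2}\log(1/\alpha))$. Restarting removes the need to fix the accuracy.

**Corollary 1.** Run BHGD with $\varepsilon=\alpha=2^{-k}$ for $k=1,2,\dots$, and let $\hat\theta_t$ be the latest output after $t$ queries. Then, in expectation and almost surely,
$$\operatorname{Gap}(\hat\theta_t)=O\big((\log t/t)^{1/(p+1)}\big).$$

By Example 2.1, this sharpens Theorem 1 of [18] under that theorem's own hypotheses. The method also handles maps with no polynomial order of saturation. Let $\varsigma(\rho)$ be the infimum of the least singular value of $J_i(\theta_i)$, over all $i$ and all $\theta_i$ for which $\chi_i(\theta_i)\in\mathcal C_i$ is at distance at least $\rho$ from $\partial\mathcal C_i$.

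**Corollary 2.** In place of Assumption 2, suppose only that $\varsigma(\rho)>0$ for every $\rho>0$. Then (5) and the gap guarantee hold with $p=1$ and $s=\varsigma(1/(2\Lambda))$.

The stochastic term in (5) cannot be improved in $\varepsilon$, $\alpha$ or $\sigma/s$.

**Theorem 2 (Lower bound).** Let $p\ge1$ and $s,\sigma>0$. Define $\chi\colon\mathbb R\to(0,1)$ by $\chi'=s(\chi(1-\chi))^p$ and $\chi(0)=\frac12$. This map satisfies Assumption 2 with constant $2^{-p/2}s$.

For $\varepsilon\le1/225$ and $\alpha<1/4$, there are two one-player, $1$-strongly monotone games with this map, $L=2$ and Gaussian noise of variance $\sigma^2$, with the following property. If an algorithm makes $T$ queries and, in each game, achieves $\min\{\operatorname{Gap},\operatorname{Err}\}\le\varepsilon$ with probability at least $1-\alpha$, then
$$T\ge\frac{2\sigma^2}{s^2(225\varepsilon)^{p+1}}\log\frac1{4\alpha}.$$

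Markov's inequality then gives worst-case lower bounds of $\Omega(T^{-1/(p+1)})$ for both $\mathbb E\operatorname{Gap}$ and $\mathbb E\operatorname{Err}$. In particular, the $O(1/t)$ rate of [18] cannot hold uniformly over strongly monotone games with sigmoid outputs. For $\operatorname{Err}$, a simpler method attains the lower bound under a weaker assumption.

**Theorem 3 (Hidden strongly monotone games).** Suppose that $g$ is $\mu$-strongly monotone, Assumption 1 holds, and $\varsigma(\rho)\ge s\rho^p$ for some $s>0$, $p\ge0$ and all $\rho>0$. Then the uncoupled method in Appendix C makes $T$ queries and returns $\hat\theta$ with
$$\mathbb E\operatorname{Err}(\hat\theta)=O(T^{-1/(p+1)}).$$

By Lemma 1, Assumption 2 implies $\varsigma(\rho)\ge s(\rho/K)^p$. The case $p=0$ is uniform conditioning and recovers the $O(1/t)$ rate of [18].

Three lemmas drive the proof of Theorem 1. The first explains the choice of estimator.

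**Lemma 3 (Two-point estimator).** In every epoch, conditionally on the past,
$$\|\mathbb E\widehat F_i(x)-F_i(x)\|_{c_i,*}\le\zeta.$$
Moreover, $\xi_i=\widehat F_i(x)-\mathbb E\widehat F_i(x)$ satisfies $\mathbb E\|\xi_i\|_{c_i,*}^2\le v^2$ and $\|\xi_i\|_{c_i,*}\le2b$.

The second says that an epoch approximately solves the regularized problem on $W$.

**Lemma 4 (Template inequality).** Conditionally on the history before an epoch, with probability at least $1-6e^{-\kappa}$,
$$\frac1n\sum_{k=1}^n\langle F(x_k),x_k-u\rangle\le2^{-12}\lambda\qquad\text{for all }u\in W.\tag{6}$$
On the same event, the target travels a total $\|\cdot\|_c$-distance of $O((1+v)/\lambda)$ during the epoch.

The third extends this local guarantee to all of $\mathcal C$. Let $x(\lambda)$ be the unique zero of $g+\lambda\nabla h$, which exists by Lemma B.1.

**Lemma 5 (From local to global).** If $\|x(\lambda)-c\|_c\le\frac14$ and (6) holds, then
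$$\|\bar x-x(\lambda)\|_{x(\lambda)}\le\tfrac1{16},\qquad \sup_{u\in\mathcal C}\langle g(u),\bar x-u\rangle\le(K+1)\lambda.$$

The lemmas are proved in Appendix B and the theorems in Appendix C.

## 5. Conclusion

At a fixed positive noise level, hidden monotone games with saturation of order $p$ have query complexity $\Theta(\varepsilon^{-(p+1)}\log(1/\alpha))$ for small $\varepsilon$ and $\alpha$.

The result has limits. BHGD needs a barrier and bounds on the problem's constants, and we have not optimized its dependence on $N$ and $\nu$. For $p>1$, our bound on preconditioned steps exceeds the number of queries. The expected gap in Corollary 1 is a factor $(\log t)^{1/(p+1)}$ above the lower bound. Finally, if a merely monotone game satisfies only $\varsigma(\rho)\ge s\rho^p$ with $p\ge1$, our results place the optimal exponent between $p+1$ and $2p+2$ without determining it.

## Appendix A. Omitted proofs from Section 3

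**Proof of Lemma 1.** Applying (B3) at $x^0$ gives $\|\nabla h^\circ(x^0)\|\le\nu/r$. Let $a=\|u-x\|_x$ and $y=(x+u)/2$. By (B2) and (B3), respectively,
$$\langle\nabla h(y)-\nabla h(x),u-x\rangle\ge\frac{a^2}{2+a}\ge a-2,\qquad \langle\nabla h(y),u-x\rangle\le2\nu+\frac\nu r.$$
Subtracting gives (1). Taking $u=x+w$ with $\|w\|_x<1$ bounds the dual norm of $\nabla h(x)$. Adding (1) for $u=x+w$ and $u=x-w$ gives the last claim. ∎

**Proof of Lemma 2.** Lemma 1 gives $\|H(x^0)\|^{1/2}\le K/r\le\Lambda/2$. The rule for accepting centers then ensures $\|H(c)\|\le\Lambda^2/4$ in every epoch. By (B1), each $y\in W$ satisfies $H(y)\preceq4H(c)\preceq\Lambda^2I$. The ball of radius $\delta r$ about $z(y)$ lies in $\mathcal C$, so Lemma 1 also gives
$$\|H(z(y))\|^{1/2}\le K/(\delta r)\le\Lambda.$$

Fix a player and omit the index. Consecutive endpoints $y,y'$ satisfy $\|y'-y\|_y\le\tau/K$. If $\|w\|_y\le1$, then $y\pm w\in\mathcal C$, and hence $z(y)\pm(1-\delta)w\in\mathcal C$. By Lemma 1 and homogeneity,
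$$\|z(y')-z(y)\|_{z(y)}\le K\|y'-y\|_y\le\tau.$$

Both configurations can therefore be treated by one induction, starting from error zero. Suppose that
$$\|H(q)\|\le\Lambda^2,\qquad \|\chi(\theta)-q\|\le\tau/\Lambda,\qquad \|q'-q\|_q\le\tau.$$
Put $x=\chi(\theta)$ and $w=q'-x$. Then $\|x-q\|_q\le\frac12$, so $x$ is interior, $H(x)\preceq4H(q)$ and $\|w\|_x\le4\tau$. By Assumption 2,
$$\|J^+w\|^2\le s^{-2}w^\top H(x)^pw\le16s^{-2}(2\Lambda)^{2p-2}\tau^2.$$
Since $JJ^+=I$, Taylor's formula and the definition of $\tau$ yield
$$\|\chi(\theta+J^+w)-q'\|\le\tfrac\beta2\|J^+w\|^2\le\tau/\Lambda.$$
This closes the induction. The stated Hessian bounds follow from $H(x)\preceq4H(q)$ and the first paragraph. They remain valid when the center changes, since the target is then the new center. ∎

## Appendix B. Auxiliary results from Section 4

**Proof of Lemma 3.** Write $\tilde x=\chi(\theta)$, $\tilde z=\chi(\theta')$ and $A=H_i(\tilde x_i)$. By Lemma 2 and the definition of $\tau$, both $\|\tilde x-x\|$ and $\|\tilde z-z(x)\|$ are at most $\delta^2$. Hence $\|\tilde z-\tilde x\|\le3\delta$. We also have
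$$\|w\|_{c_i,*}\le\min\{\|w\|,\,4\|A^{-1/2}w\|\},\qquad \|A^{-1/2}(I-Q_i)\|\le\delta.\tag{7}$$

*Bias.* Since $\mathbb EZ_i=g_i(\tilde x)+(I-Q_i)(g_i(\tilde z)-g_i(\tilde x))$, (7) gives
$$\|\mathbb EZ_i-g_i(x)\|_{c_i,*}\le L\delta^2+4\delta\cdot3L\delta=\zeta_0/2\le\zeta/2.$$
Writing $\mathbb EZ_i=Q_ig_i(\tilde x)+(I-Q_i)g_i(\tilde z)$ shows that $\|\mathbb EZ_i\|_{c_i,*}\le2L$.

*Variance.* Let $M=A^{-1/2}Q_i(J_i(\theta_i)^+)^\top$. As $Q_i$ commutes with $A$ and $p\ge1$, Assumption 2 gives
$$MM^\top\preceq s^{-2}Q_iA^{p-1}\preceq s^{-2}\delta^{2-2p}I.$$
For the probe, Assumption 2 and Lemma 2 give $\|J_i(\theta_i')^+\|\le s^{-1}(2K/(\delta r))^p$. By (7) and Minkowski's inequality,
$$\big(\mathbb E\|Z_i-\mathbb EZ_i\|_{c_i,*}^2\big)^{1/2}\le\frac{4\sigma}s\,\delta^{1-p}\big(1+(2K/r)^p\big)\le v.$$

*Clipping.* The clipping in (3) is the projection onto a ball of radius $b$ that contains $\mathbb EZ_i$. It does not increase the variance, and it ensures $\|\xi_i\|_{c_i,*}\le2b$. If $v=0$, it has no effect. Otherwise, since $b\ge2L+v^2/\zeta$, it moves $Z_i$ by at most
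$$\big(\|Z_i-\mathbb EZ_i\|_{c_i,*}-v^2/\zeta\big)_+\le\frac\zeta{4v^2}\|Z_i-\mathbb EZ_i\|_{c_i,*}^2.$$
So it adds at most $\zeta/4$ to the bias. ∎

**Proof of Lemma 4.** We use Bernstein's inequality in Hilbert space [17, Theorem 3.4]. If martingale differences $d_k$ satisfy $\|d_k\|\le a$, and their conditional second moments sum to at most $\Sigma$, then with probability at least $1-2e^{-\kappa}$,
$$\Big\|\sum_kd_k\Big\|\le\sqrt{2\Sigma\kappa}+a\kappa.\tag{8}$$

In this proof, displacements are measured in $\|\cdot\|_c$ and gradients in $\|\cdot\|_{c,*}$. The set $W$ lies within distance $R=\sqrt N/2$ of $c$. By (B1) and $H\succeq I$, the operator $F$ is Lipschitz on $W$ with constant $L+4\lambda\le2b$.

Write
$$\widehat F(x_k)=F(x_k)+\Delta_k+\xi_k,\qquad \widehat F(w_k)=F(w_k)+\Delta_k'+\xi_k'.$$
By Lemma 3, the biases $\Delta_k,\Delta_k'$ have norm at most $\sqrt N\zeta$. The martingale differences $\xi_k,\xi_k'$ have norm at most $B=2b\sqrt N$ and conditional second moment at most $Nv^2\le Nb\zeta$.

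The optimality conditions of the projections in (4) give, for $u\in W$,
$$2\gamma\langle\widehat F(x_k),w_{k+1}-u\rangle\le\|w_k-u\|^2-\|w_{k+1}-u\|^2-\|w_{k+1}-w_k\|^2,$$
$$2\gamma\langle\widehat F(w_k),x_k-w_{k+1}\rangle\le\|w_k-w_{k+1}\|^2-\|x_k-w_{k+1}\|^2-\|x_k-w_k\|^2.$$
Adding them and using Young's inequality,
$$2\gamma\langle\widehat F(x_k),x_k-u\rangle\le\|w_k-u\|^2-\|w_{k+1}-u\|^2+\gamma^2\|\widehat F(x_k)-\widehat F(w_k)\|^2-\|x_k-w_k\|^2.$$
Furthermore,
$$\|\widehat F(x_k)-\widehat F(w_k)\|^2\le16b^2\|x_k-w_k\|^2+16N\zeta^2+4\|\xi_k\|^2+4\|\xi_k'\|^2,$$
and $4b\gamma\le1$. With $S=\sum_k(\|\xi_k\|^2+\|\xi_k'\|^2)$, summation yields
$$\sum_k\langle F(x_k),x_k-u\rangle\le\frac{R^2}{2\gamma}+8\gamma nN\zeta^2+2\gamma S+nN\zeta+\Big|\sum_k\langle\xi_k,x_k-c\rangle\Big|+R\Big\|\sum_k\xi_k\Big\|.\tag{9}$$

Apply (8) three times: to $\xi_k$, to $\langle\xi_k,x_k-c\rangle$, and to the $2n$ conditionally centered terms of $S$. The latter are bounded by $B^2$ and have conditional variance at most $B^2Nv^2$. Since $2b\kappa\le n\zeta$, with probability at least $1-6e^{-\kappa}$,
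$$\Big\|\sum_k\xi_k\Big\|\le2\sqrt Nn\zeta,\qquad \Big|\sum_k\langle\xi_k,x_k-c\rangle\Big|\le nN\zeta,\qquad S\le3nNv^2+2B^2\kappa\le7nNb\zeta.$$
On this event, the six terms in (9) are at most $\frac14,1,\frac72,1,1,1$ times $nN\zeta$. Their sum is at most $8nN\zeta=2^{-12}n\lambda$, which proves (6).

For the distance traveled, Lemma 1 and $\lambda\le10L$ give $\|F\|\le L+2\lambda K=O(1)$ on $W$. Projections are nonexpansive, so the total distance is at most
$$2R+2\gamma\sum_k\big(\|\widehat F(w_k)\|+\|\widehat F(x_k)\|\big)=O\big(1+\gamma n+\gamma\sqrt{nS}\big).$$
This is $O((1+v)/\lambda)$, because $\gamma n\le1/\zeta$ and $b\zeta=O(1+v^2)$. ∎

**Lemma B.1 (Central path).** For every $\lambda>0$, the operator $g+\lambda\nabla h$ has a unique zero $x(\lambda)\in\operatorname{int}\mathcal C$. Moreover:

1. $\|H(x(\lambda_j))\|^{1/2}\le\Lambda/4$ for $j\ge0$;
2. $\|x(\lambda_{j-1})-x(\lambda_j)\|_{x(\lambda_j)}\le1/16$ for $j\ge1$;
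3. $\|x(\lambda_{j_0})-x^0\|_{x^0}\le1/4$.

*Proof.* Since $h$ is a strongly convex barrier, the map $x\mapsto\arg\min_y\{\langle g(x),y\rangle+\lambda h(y)\}$ is continuous from $\mathcal C$ into its interior. Brouwer's theorem gives a fixed point, which is a zero. Strict monotonicity gives uniqueness.

For 1, let $x=x(\lambda_j)$. Substituting $\nabla h(x)=-g(x)/\lambda_j$ in (1) gives $\|u-x\|_x\le K+L/\lambda_j$ for all $u\in\mathcal C$. Taking $u=x^0\pm re$ for a unit vector $e$ yields $\|e\|_x\le(K+L/\lambda_0)/r\le\Lambda/4$.

For 2, let $x'=x(\lambda_{j-1})$ and $a=\|x'-x\|_x$. By (B2), the monotonicity of $g$ and Lemma 1,
$$\frac{a^2}{1+a}\le\langle\nabla h(x')-\nabla h(x),x'-x\rangle\le\Big(\frac{\lambda_j}{\lambda_{j-1}}-1\Big)\langle\nabla h(x),x'-x\rangle\le\frac a{17}.$$
Hence $a\le1/16$.

For 3, let $x=x(\lambda_{j_0})$ and $a=\|x-x^0\|_{x^0}$. As $\nabla h(x^0)=0$, (B2) gives $a^2/(1+a)\le-\langle g(x),x-x^0\rangle/\lambda_{j_0}\le a/5$. Hence $a\le1/4$. ∎

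**Proof of Lemma 5.** Write $x_\lambda=x(\lambda)$, which lies in $W$. By (B1), $F$ is $(\lambda/4)$-strongly monotone on $W$ in the norm $\|\cdot\|_c$. Since $F(x_\lambda)=0$,
$$\langle F(x_k),x_k-x_\lambda\rangle\ge\tfrac\lambda4\|x_k-x_\lambda\|_c^2.\tag{10}$$
Taking $u=x_\lambda$ in (6) and using convexity gives $\|\bar x-x_\lambda\|_c\le1/32$. The first claim follows from (B1).

Let $\bar F=\frac1n\sum_kF(x_k)$. If $\|w\|_c\le\frac14$, then $x_\lambda-w\in W$, so (6) and (10) give $\langle\bar F,w\rangle\le2^{-12}\lambda$. In particular, $\|\bar F\|_{c,*}\le\lambda/2$.

Now take any $u\in\mathcal C$. By monotonicity,
$$\begin{aligned}
\langle g(u),\bar x-u\rangle&\le\frac1n\sum_k\langle g(x_k),x_k-u\rangle\\
&=\frac1n\sum_k\langle F(x_k),x_k-\bar x\rangle+\langle\bar F,\bar x-u\rangle+\frac\lambda n\sum_k\langle\nabla h(x_k),u-x_k\rangle\\
&\le\lambda+\frac\lambda2\|u-\bar x\|_c+\lambda K-\frac\lambda{2n}\sum_k\|u-x_k\|_c\\
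&\le(K+1)\lambda.
\end{aligned}$$
The third line uses (6) at $\bar x\in W$, inequality (1), and $\|\cdot\|_{x_k}\ge\frac12\|\cdot\|_c$. The last line uses convexity of the norm. ∎

## Appendix C. Proofs of Theorems 1–3

**Proof of Theorem 1.** Since $\sum_j6e^{-\kappa_j}\le\alpha$, the events of Lemma 4 all occur with probability at least $1-\alpha$. On their intersection, we show by induction that epoch $j$ starts with $\|x(\lambda_j)-c\|_c\le\frac14$.

For $j=j_0$, this is Lemma B.1(3). If it holds for epoch $j$, Lemma 5 gives $\|\bar x-x(\lambda_j)\|_{x(\lambda_j)}\le1/16$. By (B1) and Lemma B.1(1), $\|H(\bar x)\|\le\Lambda^2/4$, so every player accepts the new center. If $j\ge1$, Lemma B.1(2) and (B1) then give
$$\|x(\lambda_{j-1})-\bar x\|_{\bar x}\le2\big(\tfrac1{16}+\tfrac1{16}\big)=\tfrac14.$$

After the last epoch, Lemma 2 gives $\|\chi(\hat\theta)-\bar x\|\le\delta^2$. By Lemma 5,
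$$\operatorname{Gap}(\hat\theta)\le(K+1)\lambda_0+L\delta^2\le(K+2)\lambda_0\le\varepsilon.$$

Epoch $j$ makes $4n_j\le16b_j\kappa_j/\zeta_j$ queries, and $b_j\le23L+v^2/\zeta_j$. The $\zeta_j$ grow geometrically in $j$, while the $\kappa_j$ grow linearly. Therefore
$$T=O\big((\varepsilon^{-1}+v^2\varepsilon^{-2})\log(1/\alpha)\big).$$
Substituting $v^2=O(\sigma^2s^{-2}\varepsilon^{1-p})$ gives (5).

Finally, epoch $j$ has at most $2n_j+1$ segments, and a segment of length $a$ has at most $1+2Ka/\tau$ pieces. By Lemma 4, the number of steps is $O(T+(1+v)/(\tau\varepsilon))$. For fixed $\beta,s,\sigma$, we have $1/\tau=O(\varepsilon^{1-2p})$ and $1+v=O(\varepsilon^{(1-p)/2})$. This gives the stated count. ∎

**Proof of Corollary 1.** The first $k$ runs use a deterministic number of queries, of order at most $k2^{k(p+1)}$. So the last run $k$ completed by time $t$ has $2^{-k}=O((\log t/t)^{1/(p+1)})$. By Lemma 2, its output always maps into $\mathcal C$ and thus has gap at most $L$. Its expected gap is therefore at most $(1+L)2^{-k}$. The failure probabilities are summable, so the Borel–Cantelli lemma gives the almost sure bound. ∎

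**Proof of Corollary 2.** Assumption 2 was used only in Lemmas 2 and 3, at points where $\|H_i\|\le4\Lambda^2$. By (B1), these points are at distance at least $1/(2\Lambda)$ from the boundary. At such points, $J_iJ_i^\top\succeq s^2I\succeq s^2H_i^{-1}$ with $s=\varsigma(1/(2\Lambda))$. Neither $\Lambda$ nor $C$ depends on $s$, so the proof of Theorem 1 applies. ∎

**Proof of Theorem 2.** Since $p\ge1$, the differential equation defines an increasing bijection from $\mathbb R$ onto $(0,1)$ with bounded second derivative. Assumption 2 follows from the Hessian bound in Example 2.2.

Put $a=5\sqrt\varepsilon\le1/3$. Consider the latent losses on $[0,1]$ with derivatives
$$g^{(0)}(x)=x-a,\qquad g^{(1)}(x)=x-a-(3a-x)_+.$$
Both derivatives are $1$-strongly monotone, $2$-Lipschitz and bounded by $2$. Their zeros are $a$ and $2a$.

Let $\hat x=\chi(\hat\theta)$. Testing the gap at $u=(\hat x+x^*)/2$ gives $\operatorname{Gap}(\hat\theta)\ge|\hat x-x^*|^2/4$. Success in either metric therefore implies $|\hat x-x^*|\le2\sqrt\varepsilon<a/2$. So the event $E=\{\hat x>3a/2\}$ distinguishes the two games, with error probability at most $\alpha$ in each.

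A query returns $\chi'(\theta)g(\chi(\theta))$ plus independent $\mathcal N(0,\sigma^2)$ noise. The two means agree if $\chi(\theta)\ge3a$. Otherwise they differ by at most $s(3a)^{p+1}$. Let $P_0$ and $P_1$ be the laws of the whole interaction, including the algorithm's randomness. The chain rule for relative entropy gives
$$\mathrm{KL}(P_0\|P_1)\le\frac{Ts^2(225\varepsilon)^{p+1}}{2\sigma^2}.$$
The Bretagnolle–Huber inequality [3] states that $P_0(E)+P_1(E^c)\ge\frac12e^{-\mathrm{KL}(P_0\|P_1)}$. Its left side is at most $2\alpha$, and the claim follows. ∎

**Proof of Theorem 3.** We use only the probe. Querying on a shrunken domain is standard in bandit learning [13, 2], and the same balance of squared bias against variance appears in [5].

Redefine
$$\delta=T^{-1/(2p+2)},\qquad \rho=\delta r/2,\qquad \eta=\min\{\rho/\sqrt N,\ s^2\rho^{2p}/(2\beta)\}.$$
The probe follows $z(x)=(1-\delta)x+\delta x^0$ by the steps (2), now with pieces of Euclidean length at most $\eta$. If a player's tracking error is at most $\eta$, that player's latent point is at distance at least $\rho$ from the boundary. The next error is then at most $\frac\beta2(2\eta)^2/(s\rho^p)^2\le\eta$. By induction, $\|\chi(\theta')-x\|\le2\delta$ at every target $x$.

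Starting from $x_1=x^0$, let
$$x_{k+1}=\Pi_{\mathcal C}(x_k-\gamma_kU_k'),\qquad \gamma_k=\frac2{\mu(k+1)}.$$
Here $U'_k$ is the probe's hidden gradient at target $x_k$, and the projection is Euclidean. Return the probe after moving the target to $x_{T+1}$.

As an estimate of $g(x_k)$, the vector $U'_k$ has conditional bias at most $2L\delta$. Its second moment is at most $M^2=L^2+N\sigma^2/(s\rho^p)^2$. Let $a_k=\mathbb E\|x_k-x^*\|^2$. Strong monotonicity and Young's inequality give
$$a_{k+1}\le(1-\mu\gamma_k)a_k+4\gamma_kL^2\delta^2/\mu+\gamma_k^2M^2.$$
Multiplying by $k(k+1)$ and summing yields $a_{T+1}\le4\mu^{-2}(L^2\delta^2+M^2/T)$. Hence
$$\mathbb E\operatorname{Err}(\hat\theta)\le a_{T+1}+4\delta^2=O(\delta^2+\delta^{-2p}/T)=O(T^{-1/(p+1)}).\qquad∎$$

## References

1. J. Abernethy, E. Hazan and A. Rakhlin. Competing in the dark: An efficient algorithm for bandit linear optimization. COLT, 2008.
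2. M. Bravo, D. Leslie and P. Mertikopoulos. Bandit learning in concave $N$-person games. NeurIPS, 2018.
3. J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Z. Wahrscheinlichkeitstheorie verw. Gebiete* 47, 1979.
4. R. D'Orazio, D. Vucetic, Z. Liu, J. L. Kim, I. Mitliagkas and G. Gidel. Solving hidden monotone variational inequalities with surrogate losses. ICLR, 2025. arXiv:2411.05228.
5. D. Drusvyatskiy, M. Fazel and L. Ratliff. Improved rates for derivative free gradient play in strongly monotone games. IEEE CDC, 2022.
6. I. Fatkhullin, N. He and Y. Hu. Stochastic optimization under hidden convexity. arXiv:2401.00108.
7. C. Fiegel, P. Ménard, T. Kozuno, M. Valko and V. Perchet. Optimal last-iterate convergence in matrix games with bandit feedback using the log-barrier. arXiv:2604.15242.
8. E. Gorbunov, M. Danilova, D. Dobre, P. Dvurechensky, A. Gasnikov and G. Gidel. Clipped stochastic methods for variational inequalities with heavy-tailed noise. NeurIPS, 2022.
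9. A. Juditsky, A. Nemirovski and C. Tauvel. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems* 1, 2011.
10. F. Kalogiannis, E. V. Vlatakis-Gkaragkounis, I. Gemp and G. Piliouras. Solving zero-sum convex Markov games. arXiv:2506.16120.
11. C.-W. Lee, H. Luo, C.-Y. Wei and M. Zhang. Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. NeurIPS, 2020.
12. A. Mladenovic, I. Sakos, G. Gidel and G. Piliouras. Generalized natural gradient flows in hidden convex-concave games and GANs. ICLR, 2022.
13. A. Flaxman, A. Kalai and H. B. McMahan. Online convex optimization in the bandit setting: Gradient descent without a gradient. SODA, 2005.
14. Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
15. Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.
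16. D. Patel and E. V. Vlatakis-Gkaragkounis. Solving neural min-max games: The role of architecture, initialization & dynamics. NeurIPS, 2025. arXiv:2512.00389.
17. I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22, 1994.
18. I. Sakos, E. V. Vlatakis-Gkaragkounis, P. Mertikopoulos and G. Piliouras. Exploiting hidden structures in non-convex games for convergence to Nash equilibrium. NeurIPS, 2023. arXiv:2312.16609.
19. E. V. Vlatakis-Gkaragkounis, L. Flokas and G. Piliouras. Solving min-max optimization with hidden structure via gradient descent ascent. NeurIPS, 2021. arXiv:2101.05248.
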